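# THE VALUE OF OBSERVING COMPRESSION ERROR IN DISTRIBUTED SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback, control variates and error recycling all rely on workers seeing the error made by compression. We determine what this ability is worth in smooth nonconvex stochastic optimization. In our model, every message passes through an independent unbiased compressor with variance parameter $\omega\ge1$. The $M$ workers form groups of size $g$, and only the sum of each group's compressed messages is observed. Errors are fully observable when $g=1$, while only the overall aggregate is visible when $g=M$.

We give an algorithm and a lower bound whose round complexities agree up to constants, except for one logarithm in an additive start-up term. The lower bound concerns a worst-case compressor in high dimension. It assumes that the number of workers, the heterogeneity and the initial gap are not too small, and it allows arbitrary nonlinear coding, feedback and local steps within a bounded dynamic range.

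Once the start-up term is negligible, two conclusions follow. In the noise-dominated regime, the amount of compression that can be tolerated at the uncompressed rate does not depend on $g$. With exact gradients and strongly heterogeneous data, the optimal slowdown is $\Theta(1+\omega\sqrt{g/M})$. Observability is therefore unnecessary for removing variance inflation, but necessary for the $\sqrt M$ communication speed-up when all messages are compressed.

## 1 INTRODUCTION

Unbiased compression makes the messages of distributed SGD cheaper and noisier. Used directly, it multiplies the leading stochastic term of the convergence bound by a factor that grows with the compression level. Intermittent Error Recycling (IER; Anonymous, 2027) removes this factor. Its authors attribute the improvement to a difference between two kinds of noise: a worker can measure its compression error, but not its sampling error.

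**The Observability Problem.** This measurement is not always available. Distortion may arise after a message has left the worker, for example in an analog transmitter or a lossy network. If messages are also summed in transit, the server cannot report individual errors back. Each error is then as hidden as sampling noise. We ask:

*Which benefits of compressed training require observing the compression error, and how much is lost without it?*

We measure observability by the size $g$ of the groups whose summed messages can be seen. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\xi$ the heterogeneity. Define

$$\kappa=1+\min\Big\{\frac{\xi}{\epsilon},\sqrt{gM}\Big\},\qquad 
\mathcal T=\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma^2}{M\epsilon^2}+\sqrt{\frac{\omega}{M}}\,\frac{\sigma}{\epsilon}+\frac{\omega\kappa}{M}\right).\tag{1}$$

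Under the conditions of Theorems 4.1 and 5.1, the optimal number of rounds $T^*$ for reaching gradient norm $\epsilon$ satisfies

$$\mathcal T+\frac{\omega\kappa^2}{M}\ \lesssim\ T^*\ \lesssim\ \mathcal T+\frac{\omega\kappa^2}{M}\log\Big(2+\frac{\xi}{\kappa\epsilon}\Big).\tag{2}$$

The upper bound holds in every dimension and for every unbiased compressor. The lower bound uses one particular compressor and polynomially large dimension. It requires $M$, $\xi/\epsilon$ and $L\Delta/\epsilon^2$ to exceed an absolute constant.

Observability enters (2) only through the cap $\sqrt{gM}$ on the effective heterogeneity $\kappa$. In particular, the $\epsilon^{-4}$ term is that of uncompressed SGD for every $g$.

### 1.1 Related Work

**Methods that observe their errors.** Error feedback (Seide et al., 2014), DIANA (Mishchenko et al., 2019), NEOLITHIC (Huang et al., 2022), DASHA (Tyurin & Richtárik, 2023) and IER update each worker's state using its compressor's output. MARINA (Gorbunov et al., 2021) instead sends occasional uncompressed gradients. Recent work obtains compression-free leading terms through double momentum (*Do Compress, Feel Uncompressed*, 2026) and studies compression in both directions (Begunov & Tyurin, 2026).

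**Lower bounds for compressed optimization.** Huang et al. (2022) prove an $\omega L\Delta/\epsilon^2$ bound for zero-respecting methods, using compressors that are correlated across workers. He et al. (2023) treat independent compressors for convex problems and linear-span methods. For identical workers, Tyurin et al. (2024) obtain (1) with $\kappa=1$ and prove it optimal within their class of centralized methods. Our hard function builds on the hidden chains of Carmon et al. (2020) and Arjevani et al. (2023).

**Estimation from aggregated messages.** Nazer & Gastpar (2007) show that structured codes can outperform repetition when computing a sum over a noisy channel. A lower bound for linear schemes alone would therefore leave our question open. Lee et al. (2022) study statistical estimation over the Gaussian multiple-access channel. Our estimation lemma combines the product structure of interactive transcripts (Braverman et al., 2016; Barnes et al., 2020) with a correlation argument of the kind used in tracing attacks (Dwork et al., 2015).

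**Positioning of our contribution.** We know of no earlier characterization of how optimization complexity depends on observability. Our algorithm combines recursive gradient differences (Fang et al., 2018; Gorbunov et al., 2021) with refinement through feedback (Schalkwijk & Kailath, 1966; Huang et al., 2022). The main contribution is the matching lower bound, which applies to all protocols in the model.

## 2 BACKGROUND

### 2.1 Problem Setup

There are $M$ workers, and the objective is $f=\frac1M\sum_i f_i$ on $\mathbb R^d$. We seek a point with $\|\nabla f(x)\|\le\epsilon$. The accuracy parameter of Anonymous (2027) corresponds to our $\epsilon^2$.

**Assumption 2.1 (Smoothness and gap).** Every $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2 (Noise).** A query by worker $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. Each query uses a fresh independent sample.

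**Assumption 2.3 (Heterogeneity).** For all $x$, $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\xi^2$.

The letters $c,C$ and all asymptotic notation refer to absolute constants.

### 2.2 Unbiased Compression and Observability

**Definition 2.4 (Unbiased compressor).** A random map $\mathcal C$ is an unbiased compressor with parameter $\omega$ if $\mathbb E\,\mathcal C(m)=m$ and $\mathbb E\|\mathcal C(m)-m\|^2\le\omega\|m\|^2$ for all $m$. Separate calls use independent randomness. Note that $\mathcal C(0)=0$.

**Definition 2.5 (Protocol).** The workers are partitioned into fixed groups of size $g$. In round $t$:

1. Each worker makes at most one gradient query, at a point of its choice.
2. Each worker $i$ submits a message $m_{t,i}\in\mathbb R^d$.
3. For each group $G$, the server announces $\sum_{i\in G}\mathcal C(m_{t,i})$.

Queries and messages may be arbitrary measurable functions of the worker's own history, past announcements and shared randomness. The server computes the output. The protocol has *range* $R$ if every nonzero message has norm in $[\epsilon/R,\epsilon R]$.

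Announcements are free, as the downlink is in the analysis of IER. The range condition prevents a worker from encoding unlimited information in the order of magnitude of one message. It affects the lower bound only through $\log\log R$ in the required dimension.

Let $T^*$ be the least $T$ such that, in every dimension, some $T$-round protocol of range $R$ succeeds with probability at least $2/3$ for every admissible problem and compressor.

## 3 BASELINE METHODS AND THE OBSERVABILITY GAP

Uncompressed SGD uses $O(T_{\rm SGD})$ rounds (Ghadimi & Lan, 2013), where

$$T_{\rm SGD}=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{M\epsilon^2}\Big).$$

Directly compressed SGD needs only the overall sum, so it runs with $g=M$. Its guarantee has the additional term $\omega(\sigma+\xi)^2L\Delta/(M\epsilon^4)$, which is of leading order.

IER observes its errors and sends an uncompressed correction every $K$ rounds. Theorem 4.1 of Anonymous (2027) then gives

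$$O\left(T_{\rm SGD}+\sqrt{\frac{\omega K}{M}}\,\frac{(\sigma+\xi+\epsilon)L\Delta}{\epsilon^3}\right)\tag{3}$$

rounds. For Rand-$k$, keeping the average cost comparable to one compressed message requires $K\gtrsim\omega$. With exact gradients, MARINA and DASHA use $O((1+\omega/\sqrt M)L\Delta/\epsilon^2)$ rounds.

Each of these improvements over direct compression uses observed errors or uncompressed messages.

## 4 NESTED DIFFERENCE AVERAGING

### 4.1 Key Idea: Matching Repetitions to Time Scales

Repeating a message reduces its error even if nobody sees that error. Repetition is expensive for large vectors and cheap for small ones. We therefore write the current gradient as a rarely updated base, a sum of medium-range differences, and one short-range difference. Each part receives its own number of repetitions.

Sending the base by repetition costs about $\omega\xi^2/(M\epsilon^2)$ rounds. Alternatively, the members of each group can take turns, which makes their errors visible at a cost of about $g\omega$ rounds. These two costs are equal when $\xi/\epsilon=\sqrt{gM}$.

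### 4.2 Algorithm Description

Set $\gamma=\epsilon/100$ and

$$B=\Big\lceil1+\frac{\sigma^2}{M\gamma^2}+\sqrt{\frac\omega M}\frac\sigma\gamma\Big\rceil,\quad H=\Big\lceil1+\frac{\sigma}{\gamma\sqrt B}\Big\rceil,\quad K=H\Big\lceil\frac\kappa H\Big\rceil,$$

$$N=\Big\lceil\frac{L\Delta}{\gamma^2}\Big\rceil,\qquad n_0=\Big\lceil\log_4\Big(2+\frac{\xi+\sqrt{2L\Delta}}{K\gamma}\Big)\Big\rceil .$$

A bar denotes an average over workers. To respect the range, a message with $0<\|m\|<\gamma$ is replaced by $\gamma m/\|m\|$ with probability $\|m\|/\gamma$, and by zero otherwise. A message of norm above $\epsilon R$ is replaced by zero.

The method uses two routines.

**Mean$(v;n)$.** Each worker submits $v_i$ for $n$ rounds. The routine returns the average of all $nM$ compressed messages.

**Refine$(v)$.** This routine updates publicly known anchors $h_1,\dots,h_M$.

- If $\xi\le\epsilon\sqrt{gM}$, all anchors are kept equal. Add $\mathrm{Mean}(v-h;\lceil16\omega/M\rceil)$ to each.
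- Otherwise, the members of each group take turns, with all groups working in parallel. Worker $i$ submits $v_i-h_i$ for $\lceil16\omega\rceil$ rounds while the rest of its group submits zero. Add the average of these announcements to $h_i$.

> **Algorithm 1: Nested Difference Averaging**
>
> **Input:** $x_0=0$, anchors $h_i=0$, a sufficiently large absolute constant $C_0$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Each worker averages $B$ stochastic gradients at $x_k$ to obtain $v_{k,i}$.
> 2. If $K$ divides $k$, call Refine$(v_k)$ once, or $n_0$ times if $k=0$. Then set $r\leftarrow\bar h+\mathrm{Mean}(v_k-h;\lceil C_0\omega K^2/M\rceil)$.
> 3. If $H$ divides $k$ but $K$ does not, set $r\leftarrow r+\mathrm{Mean}(v_k-v_{k-H};\lceil C_0\omega KH/M\rceil)$.
> 4. Set $\hat v_k=r+\mathrm{Mean}(v_k-v_{H\lfloor k/H\rfloor};\lceil C_0\omega H^2/M\rceil)$.
> 5. Set $x_{k+1}=x_k-(\gamma/L)\,\hat v_k/\|\hat v_k\|$, with no move if $\hat v_k=0$.
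>
> **Output:** a uniformly random element of $x_0,\dots,x_{N-1}$.

### 4.3 Convergence Guarantees

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, with $\omega\ge1$ and $L\Delta\ge\epsilon^2$. Let $R\ge R_0$, where $R_0$ is a fixed polynomial in $M,\omega,\sigma/\epsilon,\xi/\epsilon,L\Delta/\epsilon^2$. For every dimension, group size and unbiased compressor with parameter $\omega$, Algorithm 1 succeeds with probability at least $2/3$ within*

$$O\left(\mathcal T+\frac{\omega\kappa^2}{M}\log\Big(2+\frac{\xi}{\kappa\epsilon}\Big)\right)$$

*rounds.*

The proof is in Appendix A. Compare $\mathcal T$ with (3) when IER's correction period is of order $\omega$. The $\sigma\epsilon^{-3}$ term improves by a factor $\sqrt\omega$, and the $\xi\epsilon^{-3}$ term by at least $\sqrt M$. These gains hold even for $g=M$ and use no uncompressed messages. Their price is the additive start-up term.

## 5 COMMUNICATION COMPLEXITY

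Let $b(m)$ be the largest integer power of two not exceeding $\|m\|$, with $b(0)=0$. Define

$$\mathcal C^*(m)=m+\sqrt{\omega/d}\;b(m)\,W,\qquad W\sim\mathcal N(0,I_d).$$

This is an unbiased compressor with parameter $\omega$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\omega>0$, $\sigma\ge0$ and $R\ge4$, and suppose that*

$$M\ge C,\qquad \xi\ge C\epsilon,\qquad L\Delta\ge C\epsilon^2.$$

*Then, for every group size $g$ dividing $M$,*

$$T^*\ge c\left(\mathcal T+\frac{\omega\kappa^2}{M}\right).$$

*The bound holds even if the compressor is known to be $\mathcal C^*$. The hard problems have dimension polynomial in $M,\omega,\sigma/\epsilon,L\Delta/\epsilon^2$ and $\log\log R$.*

The proof is in Appendix B. Each message is covered by the errors of its whole group. However the workers divide their signal strength, the information revealed about the individual members of a group totals $O(d/\omega)$ per round in high dimension. We show that this limits every estimate of their mean. We then construct an objective that forces many such estimates to be made in sequence.

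**Corollary 5.2 (The value of observability).** *Assume the conditions of both theorems, and suppose that $L\Delta/\epsilon^2\ge\kappa\log(2+\xi/(\kappa\epsilon))$. Then $T^*=\Theta(\mathcal T)$. In particular:*

*(i) If $\sigma^2\ge M\epsilon^2$, then for every $g$,*

$$T^*=O(T_{\rm SGD})\quad\Longleftrightarrow\quad\omega=O\Big(\frac{\sigma^2}{M\epsilon^2}\Big).$$

*(ii) If $\sigma=0$ and $\xi\ge\epsilon\sqrt{gM}$, then*

$$T^*=\Theta\left(\Big(1+\omega\sqrt{\frac gM}\Big)\frac{L\Delta}{\epsilon^2}\right).$$

*Proof.* The additional hypothesis makes the start-up term at most $\mathcal T$. For (i), put $\alpha=\omega M\epsilon^2/\sigma^2$. Since $\kappa\le2M$, we have $1+\sqrt\alpha\lesssim\mathcal T/T_{\rm SGD}\lesssim1+\alpha$. For (ii), substitute $\kappa\asymp\sqrt{gM}$. ∎

Part (i) identifies when the gap between compressed and uncompressed SGD can be closed in the noise-dominated regime. Observability does not move that threshold.

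Part (ii) interpolates between the rate of DASHA at $g=1$ and a slowdown of order $\omega$ at $g=M$. In the latter case, adding workers does not reduce the round complexity, even though their compression errors are independent.

## 6 CONCLUSION

Variance inflation can be removed even when only the aggregate of the compressed messages is visible. What observability controls is the cost of heterogeneity, where it can save a factor of order $\sqrt M$. In our model, no coding scheme or local computation recovers that factor.

The lower bound is a worst-case statement, so particular compressors and low-dimensional problems may be easier. We have not determined the exact logarithmic factor in the start-up term, and we do not charge for the downlink.

## A PROOF OF THEOREM 4.1

We first analyze the algorithm without discarding large messages. For a random tuple $v=(v_1,\dots,v_M)$, write

$$\|v\|_*^2=\frac1M\sum_i\mathbb E\|v_i\|^2.$$

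Rounding followed by compression is unbiased. Its variance is at most $\omega\|m\|^2$ when $\|m\|\ge\gamma$, and at most $(1+\omega)\gamma^2\le2\omega\gamma^2$ otherwise. Hence the error of Mean$(v;n)$ has conditional mean zero given the past, and

$$\mathbb E\|\mathrm{Mean}(v;n)-\bar v\|^2\le\frac{\omega}{nM}\big(\|v\|_*^2+2\gamma^2\big).\tag{4}$$

Each step has length at most $\gamma/L$, and $\sigma/\sqrt B\le H\gamma$. Therefore

$$\|v_k-v_l\|_*\le(|k-l|+2H)\gamma.\tag{5}$$

**Anchors.** We claim that one call to Refine produces anchors $h^+$ with

$$\|v_k-h^+\|_*\le\tfrac14\|v_k-h\|_*+102K\gamma.\tag{6}$$

When workers take turns, the variance bound gives $\|v_k-h^+\|_*^2\le(\|v_k-h\|_*^2+2\gamma^2)/16$. When the anchors are equal, (4) gives the same bound on $\mathbb E\|\bar v_k-h_1^+\|^2$. In that case we also have $\|v_k-\bar v_k\|_*\le\xi+H\gamma\le101K\gamma$. This proves (6).

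Smoothness gives $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, so $\|v_0\|_*\le\xi+\sqrt{2L\Delta}+H\gamma$. After $n_0$ calls, (6) yields

$$\|v_k-h\|_*\le137K\gamma\tag{7}$$

at $k=0$. By (5), the target moves by at most $3K\gamma$ between refinements. Since $(137+3)/4+102=137$, the bound (7) holds after every later refinement as well.

**Gradient error.** The differences in Steps 2–4 telescope. Thus $\hat v_k-\bar v_k$ is the sum of one error from Step 2, fewer than $K/H$ errors from Step 3, and one error from Step 4. These errors are martingale differences. By (4), (5) and (7),

$$\mathbb E\|\hat v_k-\bar v_k\|^2\le\frac{137^2+2+11+11}{C_0}\,\gamma^2\le\gamma^2$$

for large $C_0$. Also, $\mathbb E\|\bar v_k-\nabla f(x_k)\|^2\le\sigma^2/(MB)\le\gamma^2$. Hence $e_k=\hat v_k-\nabla f(x_k)$ satisfies $\mathbb E\|e_k\|\le2\gamma$.

**Descent.** By smoothness,

$$f(x_{k+1})\le f(x_k)-\frac\gamma L\big(\|\nabla f(x_k)\|-2\|e_k\|\big)+\frac{\gamma^2}{2L}.$$

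Summing over $k$ gives

$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_k)\|\le\frac{L\Delta}{\gamma N}+4.5\gamma\le5.5\gamma.$$

By Markov's inequality, the output fails with probability at most $0.055$.

**Rounds.** In either case, Refine takes at most $1+17\omega\kappa^2/M$ rounds. Step 2 runs at most $N/K+1$ times and Step 3 at most $N/H$ times. Since $\kappa\le K$, the total number of rounds is

$$T=O\left(N\Big(B+\frac{\omega H^2}{M}+\frac{\omega K}{M}\Big)+\frac{\omega K^2}{M}+n_0\Big(1+\frac{\omega\kappa^2}{M}\Big)\right).$$

The parameter choices give

$$\frac{\omega H^2}{M}\lesssim\frac\omega M+B,\qquad K\le\kappa+H,\qquad n_0\lesssim\log\Big(2+\frac\xi{\kappa\epsilon}\Big)+\frac{\sqrt{L\Delta}}{\kappa\epsilon}.$$

The logarithm is bounded unless $\xi>\epsilon\sqrt{gM}$, in which case $\omega\kappa^2/M\ge1$. Substituting these estimates and using $L\Delta\ge\epsilon^2$ gives the claimed count.

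**Range.** Every tuple submitted has $\|\cdot\|_*\le U:=\xi+\sqrt{2L\Delta}+140K\gamma$ before rounding. For $R\ge100$, the probability that any message exceeds $\epsilon R$ is therefore at most $TMU^2/(\epsilon R)^2$. This is at most $0.1$ when $R\ge R_0$, for a suitable polynomial $R_0$. Outside this event nothing is discarded, so the total failure probability is below $1/3$. ∎

## B PROOF OF THEOREM 5.1

Throughout, the compressor is $\mathcal C^*$ and $d=2p$. We help the protocol by also announcing every number $b(m_{t,i})$. Each takes at most $2\log_2R+3$ values. Let $\ell=\ln(2\log_2R+3)$.

### B.1 Estimating a Common Signal

**Lemma B.1.** *Let $u\sim\mathcal N(0,I_p)$. Given $u$, let $A_1,\dots,A_M$ be jointly Gaussian, each with mean $u$, and with $\mathrm{Cov}(A_i,A_j\mid u)=\Sigma_{ij}I_p$. Suppose that $\Sigma$ is positive definite and block diagonal with respect to the groups, and that*

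$$(\Sigma^{-1})_{ii}\le\lambda\le1\ \text{ for all }i,\qquad F:=\mathbf 1^\top\Sigma^{-1}\mathbf 1\le M.$$

*Worker $i$ receives $A_i$, and the workers run a deterministic $D$-round protocol of range $R$, with transcript $Y$. For $t\le D$, let $q_{i,t}$ be a vector of norm at most one determined by $(A_i,Y)$. Then*

$$\frac{\mathbb E\max_{i,t}|\langle q_{i,t},u\rangle|}{\sqrt p}\le\min\left\{\sqrt F,\ 8\sqrt{\frac{\lambda MD}{\omega}}+\sqrt\lambda\right\}+\frac{\mathrm{poly}(M,D,\ell)}{p^{1/4}}.$$

*Proof.* **Step 1: replace the signal by a score.** Define

$$Z_i=\sum_j(\Sigma^{-1})_{ij}(A_j-u),\qquad Z_G=\sum_{i\in G}Z_i,\qquad Z=\sum_iZ_i.$$

Computing covariances gives three facts.

- $Z_i\sim\mathcal N(0,(\Sigma^{-1})_{ii}I_p)$ is independent of $(u,A_{-i})$.
- The vectors $Z_G$ are independent and centered, and $Z\sim\mathcal N(0,FI_p)$.
- $u-Z\sim\mathcal N(0,(1+F)I_p)$ is independent of $A$, and hence of all the $q_{i,t}$.

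Bounding a maximum by the square root of the sum of squares, we get

$$\mathbb E\max_{i,t}|\langle q_{i,t},u-Z\rangle|\le\sqrt{MD(1+F)}.$$

It remains to bound the correlations with $Z$. The inequality $\mathbb E\|Z\|\le\sqrt{Fp}$ gives the first entry of the minimum.

**Step 2: bound the information about each worker.** Let $I_i=I(A_i;Y\mid u,A_{-i})$, in nats. We apply the chain rule over rounds.

Given $u$, $A_{-i}$ and the earlier transcript, the messages of all other workers are known. The number $b(m_{t,i})$ contributes at most $\ell$. The sums of the other groups contribute nothing.

Given the announced numbers, the sum of worker $i$'s group $G$ is a known shift of $m_{t,i}+\varsigma W$, where $\varsigma^2=(\omega/d)\sum_{j\in G}b(m_{t,j})^2$. Comparing its law with that of $\varsigma W$ bounds its contribution by $\mathbb E[\|m_{t,i}\|^2/(2\varsigma^2)]$. We read this ratio as zero when $\varsigma=0$.

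Since $\|m\|\le2b(m)$, these ratios sum over $i\in G$ to at most $2d/\omega=4p/\omega$. There are $M/g$ groups, so

$$\sum_iI_i\le MD\ell+\frac{4pMD}{g\omega}.\tag{8}$$

Now let $P$ be an orthogonal projector of rank at most $k$, determined by $(u,A_{-i},Y)$. We have $I(Z_i;u,A_{-i},Y)=I_i$ and $\mathbb E e^{\chi_k^2/4}=2^{k/2}$. Apply the variational inequality $\mathbb E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^\phi$, with $\mathbb Q$ the product of the two marginals. This gives

$$\mathbb E\|PZ_i\|^2\le\lambda(4I_i+2k).\tag{9}$$

**Step 3: add the contributions of the groups.** Given $u$, the groups have independent inputs. The likelihood of a transcript is a product of factors, each involving the inputs of one group only. The groups' inputs therefore remain independent given $(u,Y)$.

Put $M_G=\mathbb E[Z_G\mid u,Y]$ and $\Gamma=\mathrm{Cov}(Z\mid u,Y)$. Let $V$ be the span of all the $M_G$ and the top $\lceil\sqrt p\rceil$ eigenvectors of $\Gamma$. Let

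$$V_i=V+\mathrm{span}\{q_{j,t}:j\ne i,\ t\le D\}.$$

The space $V_i$ is determined by $(u,A_{-i},Y)$ and has dimension at most $k=\lceil\sqrt p\rceil+M+MD$. By Cauchy–Schwarz, (8) and (9),

$$\Phi:=\sum_G\mathbb E\Big(\sum_{i\in G}\|P_{V_i}Z_i\|\Big)^2\le\frac{16\lambda pMD}{\omega}+M^2(4D\ell+2k).\tag{10}$$

For distinct groups $G,G'$, conditional independence and $M_G,M_{G'}\in V$ imply

$$\mathbb E\langle P_VZ_G,P_VZ_{G'}\rangle=\mathbb E\langle M_G,M_{G'}\rangle=\mathbb E\langle Z_G,Z_{G'}\rangle=0.$$

Since $V\subseteq V_i$ for all $i$, it follows that $\mathbb E\|P_VZ\|^2\le\Phi$.

**Step 4: control all the vectors at once.** Take $q=q_{i,t}$ with $i\in G$, and put $q'=(I-P_V)q$. Then

$$\langle q,Z\rangle=\langle q,P_VZ\rangle+\sum_{j\in G\setminus\{i\}}\langle q',Z_j\rangle+\langle q',Z_i\rangle+\langle q',Z-Z_G\rangle.$$

We bound the expected maximum, over $(i,t)$, of the absolute value of each term.

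- The first is at most $\sqrt\Phi$, by Step 3.
- The second is at most $\sqrt\Phi$, because $q'\in V_j$ for $j\ne i$.
- The third is at most $\mathbb E\max_i\|Z_i\|\le\sqrt\lambda(\sqrt p+\sqrt M)$, because the norm of a standard Gaussian vector has variance at most one.
- Given $u$, $Y$ and the inputs of $G$, the fourth has mean zero and variance at most $q'^\top\Gamma q'\le\mathrm{tr}(\Gamma)/\sqrt p$. Since $\mathbb E\,\mathrm{tr}(\Gamma)\le Fp$, its expected maximum is at most $(MDF\sqrt p)^{1/2}$.

Adding these bounds and using (10) proves the lemma. ∎

### B.2 The Hard Objective

Fix an integer $S\ge1$, a noise level $\sigma_0\ge0$, and a number $\mu$ with $2\le\mu\le\sqrt{gM}$. Let $p$ be a multiple of $S$. Write $x=(z,w_1,\dots,w_S)$, with $z\in\mathbb R^p$ and $w_j\in\mathbb R^{p/S}$.

**Random data.** For each $j\le S$, draw $u_j$ and $n_{j,1},\dots,n_{j,M}$ from $\mathcal N(0,I_p/p)$, and draw a uniform unit vector $o_j\in\mathbb R^{p/S}$. All draws are independent. Let $\tau=\min\{\mu,\sqrt M\}$. For $i\in G$, set

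$$a_{j,i}=u_j+\mu(n_{j,i}-\bar n_{j,G})+\tau\bar n_{j,G},$$

where $\bar n_{j,G}$ is the average over the group. Let $\bar a_j=\frac1M\sum_ia_{j,i}$. Then $\bar a_j\sim\mathcal N(0,(1+\tau^2/M)I_p/p)$.

Call the data *typical* if, for all $i$, $j$ and $k\ne j$,

$$\|a_{j,i}\|\le2\mu,\quad\|\bar a_j\|\le2,\quad\|u_j\|\le1.1,\quad\langle\bar a_j,u_j\rangle\ge0.9,\quad\|\bar a_j-\bar a_k\|\ge1.\tag{11}$$

By Chebyshev's inequality, this fails with probability $O((MS+S^2)/p)$.

**Cutoffs.** Put $\theta=1/12000$. Fix the following smooth maps, with first and second derivatives bounded by absolute constants.

- A radial map $\rho$ with $\rho(x)=x$ for $\|x\|\le60$, $\|\rho\|\le70$ and $\|\mathrm D\rho\|\le1$.
- A function $\Psi$ equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $0\le\Psi'\le2$.
- A function $\beta$ with $\beta(y)=y$ for $|y|\le\theta$, $0\le\beta'\le1$, and $\beta'(y)=0$ for $|y|\ge2\theta$.
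- A radial function $\nu$ with values in $[0,1]$ and $\|\nabla\nu\|\le10$, equal to $1$ within radius $1/8$ and $0$ outside radius $1/4$.

Define

$$y_j=\langle o_j,\rho(w_j)\rangle,\qquad\nu_j=\nu(z-\bar a_j),\qquad\pi_j=(1-\Psi(y_j))\prod_{k<j}\Psi(y_k),$$

$$f_i(x)=\frac12\|x\|^2-\sum_{j=1}^S\pi_j\langle a_{j,i},\rho(z)\rangle-30\sum_{j=1}^S\big[y_j-(1-\nu_j)\beta(y_j)\big].\tag{12}$$

The oracle returns the gradient of (12) after replacing each $a_{j,i}$ in the first sum by $a_{j,i}+\sigma_0\zeta_j$. Here the $\zeta_j\sim\mathcal N(0,I_p/p)$ are fresh and independent. This estimate is unbiased by linearity.

The weights $\pi_j$ select the first unfinished index and pull $z$ toward $\bar a_j$. A query near $\bar a_j$ reveals $o_j$. Moving along $o_j$ then selects the next index.

**Lemma B.2.** *There is an absolute constant $C_1\ge1$ such that, for typical data:*

*(a) Each $f_i$ is $C_1\mu$-smooth. The heterogeneity is at most $C_1\mu$, the oracle variance is at most $C_1^2\sigma_0^2$, and $f(0)-\inf f\le C_1S$.*

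*(b) If $y_S<2$, then $\|\nabla f(x)\|>1/20$.*

*Proof.* (a) For scalars $|c_j|\le1$, let $\Lambda(y)=\sum_j\pi_jc_j$. We first show that its gradient and Hessian are bounded independently of $S$.

Toss independent coins with success probabilities $\Psi_j=\Psi(y_j)$. Then $\pi_j$ is the probability that the first failure occurs at $j$. Thus $\Lambda$ is multilinear in the $\Psi_j$, and for $k<l$,

$$\Big|\frac{\partial\Lambda}{\partial\Psi_k}\Big|\le2\prod_{m<k}\Psi_m,\qquad\Big|\frac{\partial^2\Lambda}{\partial\Psi_k\partial\Psi_l}\Big|\le2\prod_{m<l,\ m\ne k}\Psi_m.\tag{13}$$

The function $1-\Psi$ is nonnegative with bounded second derivative, so $(\Psi')^2\le C(1-\Psi)$. Consequently, $(\partial_{y_k}\Lambda)^2\le C\pi_k$. Likewise, $(\partial_{y_k}\partial_{y_l}\Lambda)^2$ is at most a constant times the probability that the first two failures occur at $k$ and $l$.

Summing these probabilities bounds the gradient and the off-diagonal Frobenius norm of the Hessian. The diagonal entries are bounded by (13).

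Apply this with $c_j$ proportional to $\langle a_{j,i},\rho(z)\rangle$, and to $\langle a_{j,i},\mathrm D\rho(z)e\rangle$ for unit vectors $e$. It follows that the first sum in (12) has gradient and Hessian of norm $O(\max_j\|a_{j,i}\|)$ in the variables $(z,y)$. The same holds in the variables $(z,w)$, because the $y_j$ depend on disjoint blocks and have bounded derivatives.

Only the first sum depends on $i$, which gives the heterogeneity bound. The same gradient estimate, together with $\mathbb E\max_j\|\zeta_j\|^2\le1+\sqrt{2S/p}\le3$, gives the variance bound.

The second sum consists of a block-separable part and $\sum_j\nu_j\beta(y_j)$. The supports of the $\nu_j$ are disjoint, so both parts have bounded Hessians. Finally, $f(0)=0$, and $f\ge-CS$ because $\rho$ and $\beta$ are bounded.

(b) Suppose that $\|\nabla f(x)\|\le1/20$. The last term of (12) has $z$-gradient of norm at most $30\cdot10\cdot2\theta=1/20$. Hence $\|z\|\le2.1$, and $\rho$ is the identity near $z$.

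By (13), the first sum in $f$ has $y_j$-derivative at most $24$ in absolute value. Hence every $\|w_j\|\le24+30+1/20<60$, and $\rho$ is the identity near every $w_j$.

Let $j$ be the first index with $y_j<2$. Then

$$-\frac1{20}\le\langle o_j,\nabla_{w_j}f\rangle\le2+24-30\big[1-(1-\nu_j)\beta'(y_j)\big].$$

This forces $\nu_j<1$ and $\beta'(y_j)>0$. The latter gives $|y_j|<2\theta$, so $\pi_j=1$. The $z$-gradient now gives $\|z-\bar a_j\|\le1/10$. Thus $\nu_j=1$, a contradiction. ∎

### B.3 The Estimates Must Be Made in Sequence

For a small absolute constant $c_1$, define

$$D=\max\left\{1,\ \left\lfloor c_1\max\Big\{\frac{\sigma_0^2}{M},\ \sigma_0\sqrt{\frac\omega M},\ \frac{\omega\mu^2}{M}\Big\}\right\rfloor\right\}.\tag{14}$$

**Lemma B.3.** *There is an absolute constant $\mu_0\ge2$ with the following property. Let $\mu_0\le\mu\le\sqrt{gM}$, and let $p$ be a sufficiently large polynomial in $M,S,D,\ell$. Any protocol with $T<SD/2$ rounds outputs a point with $\|\nabla f(x)\|\le1/20$ with probability at most $0.05$. The probability includes the draw of the data.*

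*Proof.* Fix the protocol's own randomness. Treat its output as a query in round $T+1$, and let the protocol idle afterwards. Say that a query *hits* $j$ if $\|z-\bar a_j\|\le1/4$.

**A simulated run.** Divide the run into stages $1,\dots,S$. Stage $j$ ends after the first round in which a query hits $j$, or after $D$ rounds, whichever comes first. During stage $j$, answer queries as follows.

- Delete the terms with index greater than $j$ from both sums in (12).
- Unless the query hits $j$, also replace $y_j$ and $\nu_j$ by the constant zero.

A hit affects only the answers in the last round of its stage. Hence all queries through the end of stage $j$ are independent of $o_k$ for $k\ge j$, and of $\bar a_k$ for $k>j$.

Call a query in stage $j$ *premature* if $|y_k|\ge\theta$ for some $k\ge j$, or if it hits some $k>j$. By independence, $\mathbb E y_k^2\le70^2S/p$ for $k\ge j$. For $k>j$, the probability of a hit is at most $\mathbb P(\|\bar a_k\|\le1/4)=O(1/p)$, since a centered ball has the largest Gaussian measure among its translates.

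There are at most $MSD$ queries. For large $p$, the probability of any premature query is therefore at most $0.01$.

Near a query that is not premature, the simulated and true sample functions agree. Indeed, $\Psi(y_j)=0$ there, and the $k$-th bracket in (12) vanishes whenever $|y_k|<\theta$ and $\nu_k=0$. Thus the two runs coincide unless a premature query occurs.

**The length of a stage.** We claim that, conditionally on all earlier stages, stage $j$ lasts $D$ rounds with probability at least $0.99$. This is immediate if $D=1$, so assume $D\ge2$.

Until a hit, the only new data in worker $i$'s answers are its noisy copies of $a_{j,i}$. Give it all $D$ copies at the start of the stage. Their deviations from their average are independent of the data and of these averages, so we may condition on the deviations. Let $A_i$ be $\sqrt p$ times the average, and let $u=\sqrt p\,u_j$.

Continue for $D$ rounds, always using the answers prescribed for queries that do not hit. This defines a protocol as in Lemma B.1, whose queries agree with those of the stage up to and including the first hit. Each diagonal block of $\Sigma$ is

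$$\Big(\mu^2+\frac{\sigma_0^2}{D}\Big)\Big(I-\frac{\mathbf 1\mathbf 1^\top}{g}\Big)+\Big(\tau^2+\frac{\sigma_0^2}{D}\Big)\frac{\mathbf 1\mathbf 1^\top}{g}.$$

The condition $\mu\le\sqrt{gM}$ gives $g\tau^2\ge\mu^2$. Lemma B.1 therefore applies with

$$\lambda=\frac{2}{\mu^2+\sigma_0^2/D},\qquad F=\frac{M}{\tau^2+\sigma_0^2/D}.$$

Depending on which entry attains the inner maximum in (14), we have, respectively,

$$F\le c_1,\qquad\frac{\lambda MD}{\omega}\le2c_1^2,\qquad\text{or}\qquad\frac{\lambda MD}{\omega}\le2c_1.$$

Also, $\lambda\le2/\mu_0^2$. Choose $c_1$ small and $\mu_0$, $p$ large enough that the bound in Lemma B.1 is at most $1/1000$.

Let $q_{i,t}$ be the normalized $z$-part of worker $i$'s $t$-th query, or zero if that part vanishes. When $u_j$ and $\bar a_j$ satisfy their bounds in (11), a hit implies

$$\langle q_{i,t},u_j\rangle\ge\frac{0.9-1.1/4}{2.25}>\frac14.$$

By Markov's inequality, some query has this much correlation with probability at most $0.004$. The bounds on $u_j$ and $\bar a_j$ fail with probability $O(1/p)$. This proves the claim.

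**Conclusion.** By Markov's inequality, with probability at least $0.98$ at least half of the stages last $D$ rounds. Round $T+1$ then belongs to one of the $S$ stages. If no query is premature, the output has $|y_S|<\theta$. If the data are also typical, which fails with probability at most $0.01$, Lemma B.2(b) shows that the output has gradient norm above $1/20$. The exceptional probabilities total less than $0.05$. ∎

### B.4 Scaling

Replace $f_i(x)$ by $20\epsilon s\,f_i(x/s)$, where $s=20C_1\mu\epsilon/L$. This multiplies gradients by $20\epsilon$ and makes each function $L$-smooth. Choose

$$\sigma_0=\frac{\sigma}{20C_1\epsilon},\qquad S=\Big\lfloor\frac{L\Delta}{400C_1^2\mu\epsilon^2}\Big\rfloor,\qquad\mu_0\le\mu\le\mu_1:=\min\Big\{\frac{\xi}{20C_1\epsilon},\sqrt{gM}\Big\}.$$

The hypotheses of Theorem 5.1 ensure that $\mu_1\ge\mu_0$ and $\mu_1\asymp\kappa$. By Lemma B.2(a), typical data give a problem satisfying Assumptions 2.1–2.3.

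A valid protocol succeeds on the random problem with probability at least $0.99\cdot2/3$. Lemma B.3 therefore gives $T^*\ge SD/2$ whenever $S\ge1$. We derive the terms of the theorem in turn.

**The noise terms.** Take $\mu=\mu_0$. Then $S\asymp L\Delta/\epsilon^2$, and

$$T^*\gtrsim\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{M\epsilon^2}+\sqrt{\frac\omega M}\frac\sigma\epsilon\Big).\tag{15}$$

**The start-up term.** Take $\mu=\mu_1$ and $\sigma_0=0$. In place of (12), use

$$f_i(x)=\tfrac12\|x\|^2-\langle a_{1,i},z\rangle,$$

scaled as above with $s=20\epsilon/L$. For typical data, the scaled functions are $L$-smooth and the gap is at most $800\epsilon^2/L\le\Delta$. The heterogeneity is at most $40\mu_1\epsilon$, which is at most $\xi$ because we may take $C_1\ge2$.

A successful output hits index $1$. The estimate for a single stage in Lemma B.3 shows that this has probability at most $0.01$ if $D\ge2$ and $T<D$. If $D=1$, then $\omega\kappa^2/M=O(1)$ and (15) applies. In both cases,

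$$T^*\gtrsim\frac{\omega\kappa^2}{M}.\tag{16}$$

**The heterogeneity term.** Return to (12), with $\mu=\mu_1$. If $S\ge1$, then

$$T^*\gtrsim\frac{L\Delta}{\kappa\epsilon^2}\cdot\frac{\omega\kappa^2}{M}=\frac{L\Delta}{\epsilon^2}\cdot\frac{\omega\kappa}{M}.\tag{17}$$

If $S=0$, then $L\Delta/\epsilon^2\lesssim\kappa$, and (17) follows from (16).

The largest of the bounds (15)–(17) is at least a third of their sum. In each construction, the dimension is polynomial in $M,S,D,\ell$, and hence in the parameters listed in the theorem. This proves Theorem 5.1. ∎
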